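# Partial Equilibrium Semantics and Well-Founded Models for Higher-Order Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The meaning of a first-order logic program with negation is read off its ground instantiation. For higher-order programs this method is known to break extensionality, since the well-founded model of the instantiation can distinguish predicates that denote the same relation. We show that a different partial stable model always repairs the defect. We instantiate a simply typed program over all closed λ-terms, using infinitary connectives when the Herbrand universe is infinite. We call a valuation extensional if it depends only on the three-valued relations that arguments denote, and does so monotonically in their precision. We prove that every program has an extensional partial stable model, and a least one. The extensional partial stable models are exactly the partial equilibrium models of a higher-order logic that we introduce. In the two-valued case, the equilibrium models of Charalambidis, Chatziagapis, Kostopoulos and Rondogiannis are exactly the extensional Gelfond–Lifschitz stable models. The least model gives a well-founded semantics that approximates all equilibrium models and is unchanged when one predicate is unfolded in the definition of another. Finally, we characterize strong equivalence under partial equilibrium models at all orders.

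## 1 Introduction

The classical theory of negation in logic programming has three descriptions that agree. Stable and partial stable models are defined by reducts of the ground instantiation (Gelfond and Lifschitz 1988; Przymusinski 1990). They are also the total minimal models of suitable logics (Pearce 1996; Cabalar et al. 2006). The least partial stable model, namely the well-founded model, always exists and has an iterative construction (Van Gelder et al. 1991).

For extensional higher-order programs these descriptions have come apart. Bezem (1999) showed that instantiation works for positive programs. With negation, Rondogiannis and Symeonidou (2017, 2018) proved that neither the well-founded model nor the stable models of the instantiation need be extensional, although its infinite-valued model is. Later three-valued semantics therefore abandoned instantiation in favour of Approximation Fixpoint Theory, or AFT (Charalambidis et al. 2018; Bogaerts et al. 2024). The second of these papers questions whether a reduct makes sense at higher orders at all.

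Most recently, Charalambidis et al. (2026) gave an equilibrium semantics for the higher-order language HOL and proved a strong equivalence theorem for it. They observed that it disagrees with the AFT semantics, which is sensitive to unfolding, and asked which of the two is correct. Their semantics has no well-founded counterpart. They proposed seeking a logical account of well-founded negation in a higher-order version of the two-dimensional logic of Cabalar (2001).

This paper restores the agreement of the three descriptions at every order. Our instantiation ranges over all closed λ-terms, which are infinitary if the Herbrand universe is infinite. Our notion of extensionality includes monotonicity in the precision ordering. The contributions are as follows.

- **Existence.** The ground instantiation of every program has an extensional partial stable model, and a least one, which we construct iteratively (Theorem 4). This is the main result. It places no restriction on order, recursion or negation.

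- **Logic.** The extensional partial stable models are the *partial equilibrium models* of the program. The extensional stable models are the equilibrium models of Charalambidis et al. (2026), which thus have a reduct characterization (Theorem 3). The latter are the two-valued instances of the former, so the least model approximates them all (Theorem 5).

- **Program equivalence.** Two programs have the same partial equilibrium models in all contexts iff they have the same models in two four-valued logics (Theorem 6). The semantics is invariant under unfolding one predicate in the definition of another (Theorem 7).

- **Comparison with AFT.** Equilibrium models and AFT stable models coincide on function-free programs in which no recursion passes through an argument (Theorem 8). This gives the correspondence conjectured by Charalambidis et al. (2026) for stratified programs over choice rules.

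All proofs are given in the appendices.

## 2 HOL with Abstraction and its Ground Instantiation

Predicate types $\pi$ and argument types $\rho$ are given by $\pi := o\mid\rho\to\pi$ and $\rho:=\iota\mid\pi$. We fix a non-empty countable Herbrand universe, generated by individual constants and possibly function symbols. The language of Charalambidis et al. (2026) omits $\iota$. As in Charalambidis et al. (2018), we allow abstraction.

**Definition 1.** *Terms* are built from variables, predicate constants and first-order terms of type $\iota$ by application, by abstraction $\lambda x.M$ with $M$ of predicate type, and by the following constructs of type $o$:
$$s\approx t,\qquad {\sim}A,\qquad \bigwedge_{j}A_j,\qquad \bigvee_{j}A_j,\qquad \mathsf u .$$
Here $s,t:\iota$ and $A,A_j:o$. The index sets are finite if the universe is finite, and of cardinality at most $\beth_\omega$ otherwise. A term is *pure* if it contains no predicate constant. An *atom* is a closed term of type $o$.

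The constant $\mathsf u$ is an undefined proposition. The bound on index sets lets a connective range over any of the semantic domains below. An expression such as $M\bar L$ denotes application to a full list of arguments.

**Definition 2.** A *program* $P$ is a finite set of rules $p\leftarrow M$, where $M$ is a closed term of the same type as the predicate constant $p$. We work over a finite set of predicate constants that includes those of $P$. For each of them we put $B_p=\lambda\bar x.\bigvee\{M\bar x : (p\leftarrow M)\in P\}$.

We call the HOL programs of the earlier papers *ordinary*. Their rules have the form $p\,\bar R\leftarrow L_1,\dots,L_m$, with distinct variables $\bar R$. Each literal is an equality or an applicative term, possibly negated. Following Bogaerts et al. (2024), the remaining variables $\bar Q$ of the body range over individuals and classical relations. We therefore read the rule as
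$$p\leftarrow\lambda\bar R.\bigvee_{\bar d}(L_1\wedge\dots\wedge L_m)[\ulcorner\bar d\urcorner/\bar Q].$$
For an individual, $\ulcorner d\urcorner=d$. A classical relation $d$ is a Boolean function of the expressions $x_i\ulcorner\bar c\urcorner$ and $x_j\approx c$ that describe its arguments $\bar x$. We put $\ulcorner d\urcorner=\lambda\bar x.{\sim}{\sim}E_d$, where $E_d$ is the disjunction of all satisfiable conjunctions of these expressions and their negations that entail $d\,\bar x$. This term is pure and $\mathsf u$-free, and classically it denotes $d$.

**Definition 3.** The *ground instantiation* $\mathrm{Gr}(P)$ is the propositional program whose variables are the atoms and whose rules are all closed instances of
$$\begin{array}{lll}
p\,\bar L\leftarrow B_p\bar L, & (\lambda x.M)L\bar L\leftarrow M[L/x]\bar L, & (t\approx t)\leftarrow,\\[2pt]
(\bigwedge_jA_j)\leftarrow\{A_j\}_j, & (\bigvee_jA_j)\leftarrow A_i\ \text{ for each } i, & ({\sim}A)\leftarrow\mathit{not}\ A,\qquad \mathsf u\leftarrow\mathit{not}\ \mathsf u .
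\end{array}$$

Throughout, $V$ is one of the chains $\mathbf 2=\{F<T\}$ and $\mathbf 3=\{F<U<T\}$, and $\theta$ ranges over $V\setminus\{F\}$. Negation exchanges $F$ and $T$ and fixes $U$. The *precision ordering* $\sqsubseteq$ is generated by $U\sqsubseteq F$ and $U\sqsubseteq T$. **When $V=\mathbf 2$, all programs and terms are taken to be $\mathsf u$-free.**

**Definition 4.** A *$V$-valuation* $v$ maps atoms to $V$. Its *$\theta$-reduct* is obtained from $\mathrm{Gr}(P)$ by deleting each rule that has a literal $\mathit{not}\ A$ with ${\sim}v(A)<\theta$, and then deleting the remaining negative literals. The valuation is *stable* if, for each $\theta$, the set $\{A:v(A)\ge\theta\}$ is the least model of the $\theta$-reduct.

These are the usual stable models of $\mathrm{Gr}(P)$ when $V=\mathbf 2$, and its usual partial stable models when $V=\mathbf 3$.

**Definition 5.** A $V$-valuation $v$ is *extensional* if for all closed $M,M':\pi$ and $C:\pi\to o$,
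$$v(M\bar L)\sqsubseteq v(M'\bar L)\text{ for all closed }\bar L\quad\Longrightarrow\quad v(C\,M)\sqsubseteq v(C\,M').$$

In particular, terms that denote the same relation are interchangeable, which is Bezem's requirement. For $V=\mathbf 2$ the definition says nothing more.

**Example 1.** The following is essentially the counterexample of Rondogiannis and Symeonidou (2017).

```
s(Q) ← Q(s(Q))        neg(R)     ← ∼R
id(R) ← R             neg_neg(R) ← neg(neg(R))
```

In the well-founded model of the instantiation, `id` and `neg_neg` denote the same relation. Yet `s(id)` lies on a positive loop and is false, while `s(neg_neg)` lies on an even negative loop and is undefined. An extensional partial stable model must make $\mathtt s(M)$ false for every term $M$ that denotes the identity. Our task is to show that, in any program, all such demands can be met together. □

**Example 2.** Instantiating only over applicative terms made from the program's own constants, as Bezem does, would make our main theorem false. Take the universe $\{a,b\}$ and the program

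```
fix G X ← G (fix G) X
g R X ← X≈a, R a          g R X ← X≈b, ∼(R a)
h R X ← X≈b, R b          h R X ← X≈a, ∼(R b)
```

That smaller instantiation has a two-valued well-founded model, which is thus its only partial stable model. There `fix g` denotes $\{b\}$ and `fix h` denotes $\{a\}$. Both `g` and `h` map each of these sets to itself, and no other set is denoted by a term. So `g` and `h` agree on all available arguments, although `fix` separates them. The term $\lambda x.\,x\approx x$ shows that they are in fact different relations. □

## 3 Partial Equilibrium Semantics for HOL Programs

The logic of here-and-there adds to $\mathbf 2$ an unjustified copy of $T$. We apply the same operation to each non-false value.

**Definition 6.** The chain $V^\theta$ is $V$ with a new *starred* value $\theta^*$ inserted immediately below $\theta$:
$$\mathbf 2^T:\ F<T^*<T,\qquad \mathbf 3^T:\ F<U<T^*<T,\qquad \mathbf 3^U:\ F<U^*<U<T .$$
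The *collapse* $|a|\in V$ erases the star, and ${\sim}a={\sim}|a|$. The *justification ordering* $\preceq$ is generated by $\theta^*\preceq\theta$. We write $a\sqsubseteq b$ if $a$ lies between $U$ and $b$, endpoints included. On $\mathbf 2^T$ this ordering is inherited from $\mathbf 3^T$.

The two four-valued chains are subalgebras, for conjunction, disjunction and negation, of the six-valued algebra underlying propositional partial equilibrium logic (Cabalar 2001; Cabalar et al. 2006).

**Definition 7.** Let $D$ be one of $\mathbf 2,\mathbf 3,\mathbf 2^T,\mathbf 3^T,\mathbf 3^U$. Put $D_o=D$, and let $D_\iota$ be the universe with trivial orderings. Let $D_{\rho\to\pi}$ consist of the functions $D_\rho\to D_\pi$ that are monotonic for both $\sqsubseteq$ and $\preceq$. The orderings $\le$, $\sqsubseteq$ and $\preceq$ are extended pointwise. Individuals and unstarred truth values are *total*. A function is total if it maps total arguments to total results.

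Thus $\mathbf 2$ gives the classical relations and $\mathbf 3$ gives the Fitting-monotonic relations of Charalambidis et al. (2018). The chain $\mathbf 2^T$ gives the justification-monotonic relations of Charalambidis et al. (2026), from whom we also take the notion of totality.

A *$D$-interpretation* $I$ assigns an element of $D_\pi$ to each constant $p:\pi$. The value $[\![M]\!]_I$ is defined as usual, with $\bigwedge$ as minimum, $\bigvee$ as maximum, $\approx$ as identity and $\mathsf u$ as $U$. All connectives are monotonic for $\sqsubseteq$ and $\preceq$. Hence values of terms lie in the stated domains and are monotonic, for both orderings, in the values of constants and variables. Put
$$\Phi_P(I)(p)=[\![B_p]\!]_I .$$
We call $I$ a *$D$-model* of $P$ if $\Phi_P(I)\le I$.

As in Charalambidis et al. (2026), collapse extends to all types, together with a map $\sharp$ from $V_\rho$ back to $V^\theta_\rho$. Both are the identity on individuals, and
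$$|x|\,\bar d=|x\,\bar d^{\,\sharp}|,\qquad k^\sharp\,\bar z=k\,|\bar z| .$$

**Lemma 1.** *Both maps are well defined and $\sqsubseteq$-monotonic. We have $|k^\sharp|=k$, $x\preceq|x|^\sharp$ and $|x\bar z|=|x|\,|\bar z|$, and $x\preceq y$ implies $|x|=|y|$. Collapse commutes with the evaluation of terms.*

We say that $I$ is *over* $Y$ if $|I|=Y$.

**Definition 8.** A $V$-interpretation $Y$ is a *$V$-equilibrium* of $P$ if, for each $\theta$, some total and $\preceq$-minimal $V^\theta$-model of $P$ is over $Y$. We call $\mathbf 2$-equilibria *equilibrium models*, and $\mathbf 3$-equilibria *partial equilibrium models*.

**Lemma 2.** *Over each $V$-model of $P$ there is a $\preceq$-least $V^\theta$-model. Consequently, $Y$ is a $V$-equilibrium iff it is a $V$-model and, for each $\theta$, every $V^\theta$-model over $Y$ is total.*

In $\mathbf 2^T$ the term $\ulcorner d\urcorner$ denotes $d^\sharp$. Since $x\preceq|x|^\sharp$, letting body variables range over the whole domain would not change $\Phi_P$. For ordinary programs without $\iota$, our $\mathbf 2^T$-models are therefore the models of Charalambidis et al. (2026). By Lemma 2, collapse is a bijection from their equilibrium models onto ours, and we identify the two.

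## 4 Two Definability Theorems for the New Domains

Many terms denote the same relation, and they differ in how much justification they demand of their arguments. Our first theorem says that one of them is the most demanding.

**Theorem 1.** *For every $k\in V_\rho$ there is a closed pure term $N_k$ that denotes $k$ in $V$ and has the following property. For each $\theta$, its value $k^\flat$ in $V^\theta$ is the $\preceq$-least total element with collapse $k$.*

It follows that $x\in V^\theta_\pi$ is total iff no value $x\,\bar d^{\,\flat}$ is starred.

**Example 3.** In $\mathbf 2^T$, the total elements whose collapse is the identity on $o$ are denoted by $\lambda x.x$ and $\lambda x.{\sim}{\sim}x$. The first is the least. The least total element whose collapse is constantly true is denoted by $\lambda x.\,x\vee{\sim}x$. □

The second theorem reaches all elements, given one unjustified proposition. For $\mathbf 2^T$ without individuals, a result of this kind is due to Charalambidis et al. (2026).

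**Theorem 2.** *For every $x\in V^\theta_\rho$ there is a pure term $K_x[S]$, with no free variable other than $S:o$, that denotes $x$ when $S$ has the value $\theta^*$.*

Both constructions use step functions, in the tradition of Plotkin (1977).

## 5 The Grounding Theorem for Higher-Order Logic Programs

Each $V$-interpretation $Y$ induces the valuation $v_Y(A)=[\![A]\!]_Y$.

**Theorem 3.** *The map $Y\mapsto v_Y$ is a $\sqsubseteq$-isomorphism from the $V$-equilibria of $P$ onto the extensional stable $V$-valuations. Thus the partial equilibrium models of $P$ are the extensional partial stable models of $\mathrm{Gr}(P)$. In the $\mathsf u$-free language, the equilibrium models are the extensional stable models.*

The difficult direction is that an equilibrium is stable. Suppose some atom $w$ has value $\theta$ but cannot be derived in the $\theta$-reduct. We give all such atoms the value $\theta^*$. An argument modelled on the context lemma of Milner (1977) shows that the new valuation is monotonic in both orderings. By Theorem 2, the atom $w$ then supplies a name for every element of every domain. The valuation therefore comes from a $V^\theta$-model, and this model is not total.

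## 6 The Well-Founded Model of a Higher-Order Program

We now state the main theorem.

**Theorem 4.** *Every program $P$ has a $\sqsubseteq$-least partial equilibrium model $W_P$. Equivalently, $\mathrm{Gr}(P)$ has a least partial stable model among those that are extensional in the sense of Definition 5.*

We call $W_P$ the *well-founded model* of $P$. Its construction alternates two kinds of step, as do those of Van Gelder et al. (1991) and Denecker and Vennekens (2007).

For $x\in\mathbf 3^U_\pi$, let $({\downarrow}x)\,\bar d$ be the value $x\,\bar d^{\,\flat}$ with $U^*$ replaced by $F$. Let ${\downarrow}$ be the identity on individuals, and apply it to interpretations componentwise. Start with the $\mathbf 3$-interpretation $Y$ that is undefined everywhere, and repeat:

1. If $\Phi_P(Y)\neq Y$, replace $Y$ by $\Phi_P(Y)$.
2. If $\Phi_P(Y)=Y$ and the least $\mathbf 3^U$-model $I$ over $Y$ is not total, replace $Y$ by ${\downarrow}I$.

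At limit stages take the $\sqsubseteq$-join, and stop when neither step applies. The result is $W_P$. When the universe is finite, all domains are finite and this is an algorithm.

Step 2 makes $p\,\bar d$ false as soon as it is unfounded for the most demanding presentation of $\bar d$. In Example 1 that presentation of the identity behaves like `id`, so `s(id)` and `s(neg_neg)` become false together.

For a $\mathsf u$-free program, call a $\mathbf 3$-interpretation $Y$ *exact* if $v_Y(A)\ne U$ for every $\mathsf u$-free atom $A$.

**Theorem 5.** *Let $P$ be $\mathsf u$-free. The valuations $v_Z$ of its equilibrium models are precisely the restrictions, to $\mathsf u$-free atoms, of the valuations of its exact partial equilibrium models. Hence $v_{W_P}(A)\sqsubseteq v_Z(A)$ for every equilibrium model $Z$ and every $\mathsf u$-free atom $A$. If $W_P$ is exact, then $P$ has exactly one equilibrium model.*

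**Definition 9.** An ordinary program is *argument-stratified* if its predicate constants can be assigned natural numbers, called levels, so that in each rule:

- no constant in the body has a higher level than the head;
- every constant that occurs inside an argument has a lower level than the head.

It is *stratified* (Bogaerts et al. 2024) if the levels can be chosen so that, in addition, every constant in a negative literal has a lower level than the head.

**Proposition 1.** *For an ordinary first-order program, the partial equilibrium models are the classical partial stable models, so $W_P$ is the classical well-founded model. For a stratified program of any order, $W_P$ is exact.*

## 7 The Strong Equivalence Theorem for Partial Equilibrium Models

**Theorem 6.** *Let $V\in\{\mathbf 2,\mathbf 3\}$, and let $P_1,P_2$ be programs, $\mathsf u$-free if $V=\mathbf 2$. The following are equivalent.*

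1. *For every program $P$ over the same universe, possibly with new predicate constants, $P_1\cup P$ and $P_2\cup P$ have the same $V$-equilibria.*
2. *For each $\theta$, the programs $P_1$ and $P_2$ have the same $V^\theta$-models.*

For $V=\mathbf 2$ this is a form of the theorems of Lifschitz et al. (2001) and Charalambidis et al. (2026), in which only the collapse of an equilibrium model is observed. The case of interest here is $V=\mathbf 3$. Its closest predecessor is the characterization for propositional theories, with arbitrary theories as contexts, in partial equilibrium logic (Cabalar et al. 2006, 2007).

The separating context uses the terms of Section 4 and at most one new propositional constant. Over an infinite universe it may be infinitary. Over a finite universe it can be made ordinary (Appendix F).

## 8 Which Semantics Should Higher-Order Programs Have?

Theorem 3 gives one precise answer to the question of Charalambidis et al. (2026). Suppose that answer sets are required to be extensional and to be stable models of $\mathrm{Gr}(P)$. Then the equilibrium models are all the candidates. Under the corresponding three-valued requirements, $W_P$ is the most sceptical candidate. Both semantics also support equational reasoning.

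**Theorem 7.** *$Y$ is a $V$-equilibrium of $P$ iff $\Phi_P(Y)=Y$ and, for each $\theta$, every $V^\theta$-fixpoint of $\Phi_P$ over $Y$ is total. Consequently, the $V$-equilibria and $W_P$ are unchanged if any occurrences of $q$ in the rules for a constant $p\neq q$ are replaced by $B_q$.*

The occurrences may lie under negation or inside arguments.

**Example 4.** Two programs of Charalambidis et al. (2026) separate $W_P$ from the well-founded model of Bogaerts et al. (2024).

For `p ← neg(neg(p))`, the AFT semantics makes `p` false, although `p` is true in one equilibrium model. In $W_P$ it is undefined.

For `p ← q(p)` with `q(Q) ← Q` and `q(Q) ← ∼Q`, the AFT semantics makes `p` true, but leaves it undefined once `q` is unfolded. In $W_P$ it is undefined both before and after unfolding. □

Both programs recurse through an argument. For two-valued models this is the only source of disagreement.

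**Theorem 8.** *The equilibrium models of a function-free, argument-stratified program are exactly its two-valued stable models in the sense of Bogaerts et al. (2024).*

Recursion through negation is unrestricted here. In particular, the theorem covers any stratified program placed on top of choice rules such as `p R ← ∼(q R)` and `q R ← ∼(p R)`, which is the pattern of the Stratified+Choices fragment of Charalambidis et al. (2025). It thus gives the correspondence conjectured by Charalambidis et al. (2026), read as a bijection induced by collapse.

Three questions are not settled here. The first is whether finite terms suffice for Theorem 4 over an infinite universe. The second is how to characterize strong equivalence when only $W_P$ is observed, for which Theorem 6 gives a sufficient condition. The third is the treatment of nested implication, which is not $\preceq$-monotonic.

## References

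Bezem, M. 1999. Extensionality of simply typed logic programs. In *Proc. ICLP*.

Bogaerts, B., Charalambidis, A., Chatziagapis, G., Kostopoulos, B., Pollaci, S. and Rondogiannis, P. 2024. The stable model semantics for higher-order logic programming. arXiv:2408.10563.

Cabalar, P. 2001. Well-founded semantics as two-dimensional here-and-there. In *Proc. ASP Workshop*.

Cabalar, P., Odintsov, S. and Pearce, D. 2006. Logical foundations of well-founded semantics. In *Proc. KR*, 25–35.

Cabalar, P., Odintsov, S., Pearce, D. and Valverde, A. 2007. Partial equilibrium logic. *Annals of Mathematics and Artificial Intelligence* 50.

Charalambidis, A., Chatziagapis, G., Kostopoulos, B. and Rondogiannis, P. 2026. Equilibrium semantics and strong equivalence for higher-order logic programs. arXiv:2606.02387.

Charalambidis, A., Kostopoulos, B., Nomikos, C. and Rondogiannis, P. 2025. The power of negation in Higher-Order Datalog. arXiv:2507.20251.

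Charalambidis, A., Rondogiannis, P. and Symeonidou, I. 2018. Approximation fixpoint theory and the well-founded semantics of higher-order logic programs. arXiv:1804.08335.

Denecker, M. and Vennekens, J. 2007. Well-founded semantics and the algebraic theory of non-monotone inductive definitions. In *Proc. LPNMR*.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP*.

Lifschitz, V., Pearce, D. and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2.

Milner, R. 1977. Fully abstract models of typed λ-calculi. *Theoretical Computer Science* 4.

Pearce, D. 1996. A new logical characterisation of stable models and answer sets. In *Proc. NMELP*.

Plotkin, G. 1977. LCF considered as a programming language. *Theoretical Computer Science* 5.

Przymusinski, T. 1990. The well-founded semantics coincides with the three-valued stable semantics. *Fundamenta Informaticae* 13.

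Rondogiannis, P. and Symeonidou, I. 2017. The intricacies of three-valued extensional semantics for higher-order logic programs. *Theory and Practice of Logic Programming* 17.

Rondogiannis, P. and Symeonidou, I. 2018. Extensional semantics for higher-order logic programs with negation. *Logical Methods in Computer Science* 14.

Van Gelder, A., Ross, K. and Schlipf, J. 1991. The well-founded semantics for general logic programs. *Journal of the ACM* 38.

## Appendix A: Proofs of Section 3

An induction on types passes from $\rho_1,\dots,\rho_n$ to $\rho_1\to\dots\to\rho_n\to o$, where $n\ge0$.

We use the basic lemma of logical relations. Suppose a relation on truth values is preserved by the connectives. Take the identity on individuals, and extend to predicates by requiring related results on related arguments. Then, by structural induction, a term has related values whenever its constants and free variables do. In particular, a term has a total value whenever its constants and free variables do. Note also that totality is upward closed under $\preceq$.

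Write $\sqsubseteq_T$ for $\sqsubseteq$ and $\sqsubseteq_U$ for $\sqsupseteq$. Inspection of the three chains shows that, for $a,b\in V^\theta$ and each $R\in\{\le,\preceq,\sqsubseteq_\theta\}$,
$$a\mathrel Rb\iff |a|\mathrel R|b|\ \text{ and }\ (a\ge\theta\Rightarrow b\ge\theta).\tag{1}$$
In particular, a value is determined by its collapse and by whether it is at least $\theta$.

**Proof of Lemma 1.** The claims hold for truth values by inspection. Assume them at the argument types. Then $|x|$ and $k^\sharp$ are $\sqsubseteq$-monotonic, as composites of such maps. The function $k^\sharp$ is also $\preceq$-monotonic, because it takes the same value on $\preceq$-comparable arguments. From $\bar z\preceq|\bar z|^\sharp$ we get $x\bar z\preceq x\,|\bar z|^\sharp$, and so $|x\bar z|=|x|\,|\bar z|$. The remaining claims about the two maps follow pointwise.

The claim about terms follows by structural induction. Collapse commutes with the connectives and with application. For an abstraction, evaluate the body at $d^\sharp$ and use $|d^\sharp|=d$. ∎

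It follows that $x\preceq y$ iff $|x|=|y|$ and $x\le y$, and that the collapse of a model is a model.

**Proof of Lemma 2.** If $Y$ is a model, then $\Phi_P(Y^\sharp)\preceq\Phi_P(Y)^\sharp\le Y^\sharp$. So $Y^\sharp$ is a model over $Y$. The pointwise minimum $I_0$ of all models over $Y$ is an interpretation over $Y$. For each such model $I$ we have $I_0\preceq I$, and hence $\Phi_P(I_0)\preceq\Phi_P(I)\le I$. Therefore $I_0$ is a model.

Interpretations comparable under $\preceq$ have the same collapse, so $I_0$ is the only $\preceq$-minimal model over $Y$. It is total iff all models over $Y$ are total. ∎

## Appendix B: Proofs of Section 4

For $k\in V_\rho$ we define $N_k$ together with terms $\alpha_k(x)$ and $\delta_k(x)$ of type $o$. For an individual, $N_k=k$, $\alpha_k(x)=(x\approx k)$ and $\delta_k(x)={\sim}(x\approx k)$. At a predicate type,
$$\alpha_k(x)=\bigwedge_{k\bar d=T}x\,N_{\bar d}\ \wedge\bigwedge_{k\bar d=F}{\sim}(x\,N_{\bar d}),\qquad
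\delta_k(x)=\bigvee_{k\bar d=F}x\,N_{\bar d}\ \vee\bigvee_{k\bar d=T}{\sim}(x\,N_{\bar d}),$$
$$N_k=\lambda\bar x.\ \Big(\bigvee_{k\bar d=T}\alpha_{\bar d}(\bar x)\Big)\vee O_k(\bar x),\qquad
O_k(\bar x)=\begin{cases}\mathsf u\wedge\bigwedge_{k\bar d=F}\delta_{\bar d}(\bar x)&\text{if }V=\mathbf 3,\\[2pt] {\sim}\bigvee_{\bar d}\alpha_{\bar d}(\bar x)&\text{if }V=\mathbf 2.\end{cases}$$
Here $N_{\bar d}$ is the list of the terms $N_{d_i}$, while $\alpha_{\bar d}(\bar x)=\bigwedge_i\alpha_{d_i}(x_i)$ and $\delta_{\bar d}(\bar x)=\bigvee_i\delta_{d_i}(x_i)$. We use the same notation for the values of these terms. For $V=\mathbf 2$, the disjunct $O_k$ matters only in Appendix D.

Two elements of $V_\rho$ *clash* if they are distinct individuals, or if on some arguments one gives $T$ and the other $F$. Elements that do not clash have a common $\sqsubseteq$-upper bound, namely their pointwise join.

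**Lemma 3.** *In $V$, we have $\alpha_k(x)=T$ iff $k\sqsubseteq x$, and $\alpha_k(x)=F$ iff $k$ and $x$ clash. Moreover, $\delta_k(x)={\sim}\alpha_k(x)$, and $N_k$ denotes $k$.*

*Proof.* We use induction on types. The claims about $\alpha_k$ and $\delta_k$ hold because $N_{\bar d}$ denotes $\bar d$. If $V=\mathbf 2$, then $\alpha_{\bar d}(\bar x)=T$ iff $\bar d=\bar x$, and $O_k(\bar x)=F$, so $N_k$ denotes $k$. Let $V=\mathbf 3$.

- If $k\bar x=T$, the disjunct $\alpha_{\bar x}(\bar x)$ is $T$.
- If $k\bar x=F$, each $\bar d$ with $k\bar d=T$ clashes with $\bar x$ in some component, by monotonicity of $k$. So the first disjunction is $F$. Also $O_k(\bar x)=F$, since $\delta_{\bar x}(\bar x)=F$.
- If $k\bar x=U$, then $k\bar d=U$ for all $\bar d\sqsubseteq\bar x$. So the first disjunction is at most $U$, and $O_k(\bar x)=U$. ∎

Since $N_k$ is closed and pure, its value $k^\flat$ in $V^\theta$ is total. By Lemma 1, $|k^\flat|=k$.

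**Lemma 4.** *In $V^T$, if $\alpha_k(x)=T$ then $k^\flat\sqsubseteq x$.*

*Proof.* We use induction on types, the case $\iota$ being trivial. Collapsing the hypothesis gives $k\sqsubseteq|x|$. By (1), it remains to show that $k^\flat\bar z=T$ implies $x\bar z=T$.

The disjunct $O_k$ is never $T$. So $\alpha_{\bar d}(\bar z)=T$ for some $\bar d$ with $k\bar d=T$, and $\bar d^{\,\flat}\sqsubseteq\bar z$ by induction. Now $x\,\bar d^{\,\flat}=T$, since this is a conjunct of $\alpha_k(x)$. Monotonicity gives $x\bar z=T$. ∎

**Lemma 5.** *Let $x\in\mathbf 3^U_\rho$ and $k\in\mathbf 3_\rho$.*

*(a) ${\downarrow}x\in\mathbf 3_\rho$ and $|x|\sqsubseteq{\downarrow}x$, with equality if $x$ is total.*

*(b) $\delta_{{\downarrow}x}(x)<U$. If $k$ clashes with ${\downarrow}x$, then $\alpha_k(x)<U$.*

*(c) If ${\downarrow}x\sqsubseteq k$, then $x\sqsubseteq k^\flat$.*

*Proof.* We use induction on types, the case $\iota$ being trivial.

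(a) At the argument types we have ${\downarrow}(d^\flat)=d$ by (a), so $\flat$ is $\sqsubseteq$-monotonic by (c). Replacing $U^*$ by $F$ is also $\sqsubseteq$-monotonic. Hence ${\downarrow}x$ is monotonic. The other claims follow from $|x|\,\bar d=|x\,\bar d^{\,\flat}|$.

(b) If $({\downarrow}x)\bar d=F$, then $x\,\bar d^{\,\flat}<U$. If $({\downarrow}x)\bar d=T$, then ${\sim}(x\,\bar d^{\,\flat})=F$. These values are the disjuncts of $\delta_{{\downarrow}x}(x)$. If $k$ clashes with ${\downarrow}x$, one of them is a conjunct of $\alpha_k(x)$.

(c) We have $|x|\sqsubseteq k$. By (1), it remains to show that $x\bar z<U$ implies $k^\flat\bar z<U$. Put $\bar e={\downarrow}\bar z$. By induction $\bar z\sqsubseteq\bar e^{\,\flat}$, so $x\,\bar e^{\,\flat}<U$ and therefore $k\bar e=F$. By (b) we have $\delta_{\bar e}(\bar z)<U$, and hence $O_k(\bar z)<U$. Each $\bar d$ with $k\bar d=T$ clashes with $\bar e$ in some component, so $\alpha_{\bar d}(\bar z)<U$, again by (b). Thus $k^\flat\bar z<U$. ∎

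**Proof of Theorem 1.** Let $x$ be total and $k=|x|$. Then $x\,\bar d^{\,\flat}=k\bar d$ for all $\bar d$. If $\theta=T$, this gives $\alpha_k(x)=T$, so $k^\flat\sqsubseteq x$ by Lemma 4. If $\theta=U$, Lemma 5 gives $x\sqsubseteq k^\flat$. In both cases $k^\flat\sqsubseteq_\theta x$. The collapses are equal, so $k^\flat\preceq x$ by (1). ∎

**Proof of Theorem 2.** We use induction on types and evaluate all terms with $S=\theta^*$. An individual names itself.

For $z$ of an argument type we first define a test $\gamma_z(y)$. At type $\iota$ it is $y\approx z$. At a predicate type it is the conjunction, over all argument lists $\bar c$, of

- $y\,K_{\bar c}$, if $z\bar c\ge\theta$;
- ${\sim}{\sim}(y\,K_{\bar c})$, if $|z\bar c|\ge\theta$;
- ${\sim}(y\,K_{\bar c})$, if ${\sim}(z\bar c)\ge\theta$.

The conjuncts of the last two kinds are all at least $\theta$ iff $|z\bar c|\sqsubseteq_\theta|y\bar c|$ for all $\bar c$. By (1), therefore, $\gamma_z(y)\ge\theta$ iff $z\sqsubseteq_\theta y$. Extend $\gamma$ to lists by conjunction.

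Let $k=|x|$ and put
$$K_x=\lambda\bar y.\ {\sim}{\sim}(N_k\,\bar y)\wedge H,\qquad H=S\vee E\vee\bigvee_{x\bar z\ge\theta}\gamma_{\bar z}(\bar y).$$
Here $E$ is the empty disjunction if $\theta=T$, and $E=\bigvee_{k\bar d=T}\alpha_{\bar d}(\bar y)$ if $\theta=U$. The first conjunct has the value $|x\bar y|$, and $H\ge\theta^*$. This gives the right value when $|x\bar y|<\theta$. If $|x\bar y|>\theta$, then $\theta=U$ and $x\bar y=T$. In that case $E$ collapses to $T$, so $E=T$ and the value is again right.

It remains to show that, when $|x\bar y|=\theta$, we have $H\ge\theta$ iff $x\bar y\ge\theta$. If $x\bar y\ge\theta$, use the disjunct $\gamma_{\bar y}(\bar y)$. Conversely, if a disjunct $\gamma_{\bar z}(\bar y)$ is at least $\theta$, then $x\bar z\sqsubseteq_\theta x\bar y$, and so $x\bar y\ge\theta$.

Finally, suppose that $\theta=U$ and $\alpha_{\bar d}(\bar y)\ge U$ with $k\bar d=T$. By Lemma 5(b), $\bar d$ and ${\downarrow}\bar y$ have a common upper bound $\bar e$. By Lemma 5(c), $\bar y\sqsubseteq\bar e^{\,\flat}$. The value $x\,\bar e^{\,\flat}$ collapses to $k\bar e=T$, so it is $T$. Hence $x\bar y\sqsubseteq T$, which means $x\bar y\ge U$. ∎

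## Appendix C: Proofs of Section 5

**Lemma 6.** *If $I$ is a $V^\theta$-model over $Y$, then $\{A:[\![A]\!]_I\ge\theta\}$ is a model of the $\theta$-reduct of $v_Y$.*

*Proof.* The rules for $p\,\bar L$ hold because $I$ is a model. The rule for ${\sim}A$ survives only if ${\sim}v_Y(A)\ge\theta$, and ${\sim}v_Y(A)=[\![{\sim}A]\!]_I$. The rule for $\mathsf u$ survives only if $\theta=U$. The other rules hold in every interpretation. ∎

Let $D$ be any of the five chains, and let $v$ map atoms to $D$. Call $v$ *compositional* if it evaluates $\approx$, $\sim$, $\bigwedge$, $\bigvee$ and $\mathsf u$ as $D$ does, and satisfies $v((\lambda x.M)L\bar L)=v(M[L/x]\bar L)$.

For $R\in\{\sqsubseteq,\preceq\}$, write $M\mathrel{R^v}M'$ if $v(M\bar L)\mathrel Rv(M'\bar L)$ for all closed $\bar L$. At type $\iota$, let $R^v$ be the identity. Call $v$ *monotonic* if, for both choices of $R$, the relation $M\mathrel{R^v}M'$ implies $v(CM)\mathrel Rv(CM')$ for all closed $C$. For $D=V$ this is extensionality.

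**Lemma 7.** *Let $v$ be compositional and monotonic. If $D=V^\theta$, assume also that $v(w)=\theta^*$ for some atom $w$. Then there is a $D$-interpretation $I$ with $v(A)=[\![A]\!]_I$ for all atoms $A$.*

*Proof.* Say that an individual *represents* itself. Say that $x\in D_\pi$ represents a closed term $M$ if $x\bar z=v(M\bar L)$ whenever $\bar z$ represents $\bar L$. Since $v$ is compositional, the basic lemma applies to this relation. Hence every $x$ represents some closed term $\hat x$, namely $N_x$ if $D=V$, and $K_x[w]$ otherwise.

We prove two claims by induction on types.

(i) Every closed term is represented by some element.

(ii) If $x,x'$ represent $M,M'$, then $x\mathrel Rx'$ iff $M\mathrel{R^v}M'$.

Both are trivial at $\iota$. At a predicate type, (ii) holds because every list of arguments represents a list of terms, and every list of terms is represented.

For (i), define $x\bar z=v(M\hat z_1\cdots\hat z_n)$. Taking contexts $C=\lambda y.\,M\cdots y\cdots$ shows that $v(M\bar L)$ is monotonic in each $L_i$, from $R^v$ to $R$. By (ii) at the argument types, $x$ is thus monotonic for both orderings, so $x\in D_\pi$. If $\bar z$ represents $\bar L$, then (ii) also shows that $L_i$ and $\hat z_i$ are related by $\sqsubseteq^v$ in both directions. Hence $v(M\bar L)=x\bar z$, and $x$ represents $M$.

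Let $I(p)$ represent $p$. By the basic lemma, $[\![A]\!]_I$ represents $A$ for every atom $A$, as required. ∎

**Proof of Theorem 3.** Since $Y(p)\bar d=v_Y(p\,N_{\bar d})$, the map $Y\mapsto v_Y$ preserves and reflects $\sqsubseteq$. Each $v_Y$ is extensional, because the premise of Definition 5, applied to the lists $N_{\bar d}$, gives $[\![M]\!]_Y\sqsubseteq[\![M']\!]_Y$.

An atom belongs to the least model of a reduct iff it heads a rule whose body lies in that model. It follows that a stable valuation $v$ is compositional and satisfies $v(p\bar L)=v(B_p\bar L)$. If it is also extensional, it has the form $v_Y$ by Lemma 7. It remains to prove that $v_Y$ is stable iff $Y$ is a $V$-equilibrium.

*Suppose that $v_Y$ is stable.* Taking $\bar L=N_{\bar d}$ above gives $\Phi_P(Y)=Y$. Let $I$ be a $V^\theta$-model over $Y$. By Lemma 6 and stability, $v_Y(A)\ge\theta$ implies $[\![A]\!]_I\ge\theta$. So no atom has a starred value under $I$. In particular no $I(p)\,\bar d^{\,\flat}$ is starred, and $I$ is total by Theorem 1. By Lemma 2, $Y$ is a $V$-equilibrium.

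*Suppose that $Y$ is a $V$-equilibrium.* Let $G_\theta$ be the least model of the $\theta$-reduct of $v_Y$. Lemma 6, applied to the total model $Y^\sharp$, gives $G_\theta\subseteq\{A:v_Y(A)\ge\theta\}$. We prove equality first for $\theta=T$ and then, if $V=\mathbf 3$, for $\theta=U$. In each case all atoms with $v_Y(A)>\theta$ lie in $G_\theta$. For $\theta=U$ this follows from the first case, because the $T$-reduct is contained in the $U$-reduct.

Define $v(A)=\theta^*$ if $v_Y(A)=\theta$ and $A\notin G_\theta$, and $v(A)=v_Y(A)$ otherwise. Then
$$|v(A)|=v_Y(A),\qquad v(A)\ge\theta\iff A\in G_\theta .$$
By (1) and the form of the rules, $v$ is compositional and $v(B_p\bar L)\le v(p\bar L)$.

*Claim: $v$ is monotonic.* Let $R\in\{\preceq,\sqsubseteq_\theta\}$, and suppose that $v(M\bar L)\mathrel Rv(M'\bar L)$ for all $\bar L$. Let $E$ range over the atoms that may contain a new constant $\Box$ of the type of $M$. Write $E[M]$ for the result of replacing $\Box$ by $M$.

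Collapsing the hypothesis gives $[\![M]\!]_Y\mathrel R[\![M']\!]_Y$. Hence
$$v_Y(E[M])\mathrel Rv_Y(E[M'])\quad\text{for all }E.\tag{2}$$
By (1), it suffices to show that $E[M]\in G_\theta$ implies $E[M']\in G_\theta$. We prove this for all $E$ at once, by induction on the ordinal stage at which $E[M]$ enters $G_\theta$.

*Case 1: $E$ is not headed by $\Box$.* If $E$ is $\mathsf u$ or an equality, there is nothing to prove. If $E={\sim}E_0$, then $v_Y(E[M])\ge\theta$. By (2), $v_Y(E[M'])\ge\theta$, so $E[M']$ is a fact of the reduct.

Otherwise $E$ is a conjunction, a disjunction, a term headed by an abstraction, or a term headed by a predicate constant. The rule that derives $E[M]$ then has the form $E[M]\leftarrow\{E_j[M]\}_j$, where $E[M']\leftarrow\{E_j[M']\}_j$ is also a rule. The atoms $E_j[M]$ entered earlier, so the induction hypothesis applies.

*Case 2: $E=\Box\,\bar H$.* Put $E'=M\bar H$. This term is not headed by $\Box$, and $E'[M]=E[M]$. By Case 1, $M\,\bar H[M']\in G_\theta$. The hypothesis on $M$ and $M'$ then gives $M'\,\bar H[M']\in G_\theta$. This proves the claim.

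Now suppose that $v(w)=\theta^*$ for some atom $w$. Lemma 7 gives an interpretation $I$ with $v=[\![\cdot]\!]_I$. Evaluating the atoms $p\,N_{\bar d}$ shows that $I$ is over $Y$. Every element $z$ equals $[\![K_z[w]]\!]_I$, so the inequalities $v(B_p\bar L)\le v(p\bar L)$ show that $I$ is a model. It is not total, because $[\![w]\!]_I=\theta^*$. This contradicts Lemma 2. Hence $G_\theta=\{A:v_Y(A)\ge\theta\}$. ∎

The proof also shows that every $V$-equilibrium is a fixpoint of $\Phi_P$.

## Appendix D: Proofs of Section 6

For a $\mathbf 3$-interpretation $Y$, put $Y^\flat(p)=Y(p)^\flat$. In both $\mathbf 3^T$ and $\mathbf 3^U$,
$$\Phi_P(Y^\flat)(p)\,\bar d^{\,\flat}=\Phi_P(Y)(p)\,\bar d,\tag{3}$$
because the left side is total and collapses to the right side. Call $Y$ *safe* if:

- **(S1)** $Y\sqsubseteq\Phi_P(Y)$;
- **(S2)** whenever $J$ is a $\mathbf 3^T$-model with $Y\sqsubseteq|J|$, and $Y(p)\bar d=T$, we have $J(p)\,\bar d^{\,\flat}=T$.

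**Lemma 8.** *Started at a safe $Y_0$, the construction of Section 6 stops at a partial equilibrium model. This is the least partial equilibrium model $Z$ with $Y_0\sqsubseteq Z$.*

*Proof.* We show by transfinite induction that the stages are safe, increase strictly in $\sqsubseteq$, and lie below every partial equilibrium model $Z\sqsupseteq Y_0$.

*Step 1.* Let $Y'=\Phi_P(Y)\ne Y$. By (S1) and monotonicity, $Y\sqsubset Y'\sqsubseteq\Phi_P(Y')$. Also $Y'\sqsubseteq\Phi_P(Z)=Z$.

For (S2), let $J$ be a $\mathbf 3^T$-model with $Y'\sqsubseteq|J|$. Then $\alpha_{Y(p)}(J(p))=T$ for every $p$. Indeed, its positive conjuncts are $T$ by (S2) for $Y$, and its negative conjuncts are $T$ because $Y\sqsubseteq|J|$. Lemma 4 gives $Y^\flat\sqsubseteq J$. If $Y'(p)\bar d=T$, then (3) and monotonicity give $\Phi_P(J)(p)\,\bar d^{\,\flat}=T$. As $J$ is a model, $J(p)\,\bar d^{\,\flat}=T$.

*Step 2.* Let $Y'={\downarrow}I$, which is an interpretation by Lemma 5(a). It arises from $Y$ by changing $U$ to $F$ exactly where $I(p)\,\bar d^{\,\flat}=U^*$. There is such an entry, because $I$ is not total. So $Y\sqsubset Y'$. No true entry is added, so (S2) is preserved.

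For (S1), note first that $Y=\Phi_P(Y)\sqsubseteq\Phi_P(Y')$. Now consider a changed entry. Since $I$ is a model, $\Phi_P(I)(p)\,\bar d^{\,\flat}<U$. By Lemma 5(c), $I\sqsubseteq Y'^{\,\flat}$, and so $\Phi_P(Y'^{\,\flat})(p)\,\bar d^{\,\flat}<U$. By (3), $\Phi_P(Y')(p)\bar d=F$, as required.

Next let $Y\sqsubseteq Z$. Then $v_Z(A)\neq T$ implies $v_Y(A)\neq T$, so the $U$-reduct of $v_Z$ is contained in that of $v_Y$. The valuation $v_Z$ is stable by Theorem 3. Lemma 6 therefore gives
$$\{A:v_Z(A)\ge U\}\subseteq\{A:[\![A]\!]_I\ge U\}.$$
At a changed entry, the atom $p\,N_{\bar d}$ lies outside the set on the right. Hence $Z(p)\bar d=F$, and $Y'\sqsubseteq Z$.

*Limits.* The pointwise join of a $\sqsubseteq$-chain of interpretations is an interpretation. It satisfies (S1) by monotonicity of $\Phi_P$. It satisfies (S2) because each of its true entries is true at an earlier stage. It lies below $Z$.

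The interpretations form a set, so the construction stops at some $Y$. There $\Phi_P(Y)=Y$, and the least $\mathbf 3^U$-model over $Y$ is total. By (S2) and Theorem 1, every $\mathbf 3^T$-model over $Y$ is total. So $Y$ is a partial equilibrium model. ∎

**Proof of Theorem 4.** The interpretation that is undefined everywhere is safe and lies below all others. Apply Lemma 8 and Theorem 3. ∎

For Theorem 5 we evaluate the terms $N_z$ and $\alpha_z$, defined for $z\in\mathbf 2_\rho$, in larger chains. Let $n_z$ and $m_z$ be the values of $N_z$ in $\mathbf 3$ and $\mathbf 3^T$ respectively. Let $\lhd$ be the logical relation between $\mathbf 3$ and $\mathbf 2$ generated by $F\lhd F$ and $T\lhd T$. The basic lemma applies to it for $\mathsf u$-free terms, so $n_z\lhd z$.

**Lemma 9.** *Let $z\in\mathbf 2_\rho$.*

*(a) In $\mathbf 3$ and $\mathbf 3^T$, the disjunct $O_z$ is never $T$.*

*(b) For $x\in\mathbf 3_\rho$, the conditions $x\lhd z$, $\alpha_z(x)=T$ and $n_z\sqsubseteq x$ are equivalent.*

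*(c) For $x\in\mathbf 3^T_\rho$, if $\alpha_z(x)=T$ then $m_z\sqsubseteq x$.*

*Proof.* (a) By collapse it suffices to work in $\mathbf 3$. Given $\bar y$, choose classical $c_i$ with $c_i\bar b=y_i\,n_{\bar b}$ whenever the latter is not $U$. For an individual, take $c_i=y_i$. Then $\alpha_{\bar c}(\bar y)\neq F$, so $O_z(\bar y)\ne T$.

(b) If $n_z\sqsubseteq x$, then $x\lhd z$, because $n_z\lhd z$ and the values $F,T$ are $\sqsubseteq$-maximal. If $x\lhd z$, the basic lemma gives $\alpha_z(x)=\alpha_z(z)=T$.

For the last implication we use induction on types. Let $\alpha_z(x)=T$, so that $x\,n_{\bar c}=z\bar c$ for all $\bar c$, and fix $\bar y$. If some $\alpha_{\bar c}(\bar y)$ is $T$, then $\bar y\lhd\bar c$ and $n_{\bar c}\sqsubseteq\bar y$, so $n_z\bar y=z\bar c=x\bar y$. Otherwise $O_z(\bar y)=U$ by (a), and $n_z\bar y=U$. In both cases $n_z\bar y\sqsubseteq x\bar y$.

(c) We use induction on types. By collapse and (b), $|m_z|\sqsubseteq|x|$. Suppose $m_z\bar y=T$. By (a), $\alpha_{\bar c}(\bar y)=T$ for some $\bar c$ with $z\bar c=T$. Then $m_{\bar c}\sqsubseteq\bar y$ and $x\,m_{\bar c}=T$, so $x\bar y=T$. Apply (1). ∎

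**Proof of Theorem 5.** Let $Y$ be an exact partial equilibrium model. Put $Z(p)\bar c=v_Y(p\,N_{\bar c})$ for classical $\bar c$. Then $\alpha_{Z(p)}(Y(p))=T$, so $Y\lhd Z$, and $v_Z$ is the restriction of $v_Y$. Rules of $\mathrm{Gr}(P)$ with $\mathsf u$-free heads have $\mathsf u$-free bodies, so this restriction is stable. By Theorem 3, $Z$ is an equilibrium model.

Conversely, let $Z$ be an equilibrium model, and put $Y_0(p)=n_{Z(p)}$. We show that $Y_0$ is safe. We have $\Phi_P(Y_0)\lhd\Phi_P(Z)=Z$, which gives (S1) by Lemma 9(b).

For (S2), let $J$ be a $\mathbf 3^T$-model with $Y_0\sqsubseteq|J|$. Then $|J|\lhd Z$, so $v_{|J|}$ extends $v_Z$. By Lemma 6 and the stability of $v_Z$, we have $[\![A]\!]_J=T$ whenever $v_Z(A)=T$.

Suppose that $Y_0(p)\bar d=T$. By Lemma 9(a), $\alpha_{\bar c}(\bar d)=T$ for some $\bar c$ with $Z(p)\bar c=T$. Thus $J(p)\,m_{\bar c}=[\![p\,N_{\bar c}]\!]_J=T$. The value $\alpha_{\bar c}(\bar d^{\,\flat})$ is total and collapses to $T$, so it is $T$. Lemma 9(c) gives $m_{\bar c}\sqsubseteq\bar d^{\,\flat}$, and hence $J(p)\,\bar d^{\,\flat}=T$.

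Lemma 8 now gives a partial equilibrium model $Y\sqsupseteq Y_0$. Then $Y\lhd Z$, so $Y$ is exact and $v_Y$ extends $v_Z$. The remaining assertions follow because $W_P\sqsubseteq Y$ and $v_Z$ determines $Z$. ∎

**Proof of Proposition 1.** In a first-order program all variables and arguments have type $\iota$, so interpretations are arbitrary assignments to the classical ground atoms. Let $Y$ be a $\mathbf 3$-model. The $\mathbf 3^\theta$-models over $Y$ correspond to the models $H$ of the classical $\theta$-reduct with $\{Y>\theta\}\subseteq H\subseteq\{Y\ge\theta\}$. All of them are total for $\theta=T$ iff $\{Y=T\}$ is the least model of the $T$-reduct. In that case every model of the $U$-reduct contains $\{Y=T\}$. So all of them are total for $\theta=U$ iff $\{Y\ge U\}$ is the least model of the $U$-reduct. Apply Lemma 2.

Now let $P$ be stratified, and evaluate terms in $W_P$. Call individuals and the values $F,T$ *sharp*, and call a function sharp if it preserves sharpness. By the basic lemma, it suffices to show that every constant has a sharp value.

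If not, let $n$ be the least level at which this fails. Then some atom $p\bar L$, with $p$ of level $n$ and sharp arguments, has the value $U$. Choose such an atom that enters the least model of the $U$-reduct at the earliest stage. Its derivation passes through an instance of an ordinary rule for $p$, with sharp terms substituted for the variables, all of whose literals entered earlier. These literals are at least $U$. They are not all $T$, since $W_P$ is a model.

By stratification, all arguments in the instance are sharp. So are all its literals, except possibly those coming from positive literals headed by a constant of level $n$. One of the latter therefore has the value $U$, contrary to the choice of $p\bar L$. ∎

## Appendix E: Proofs of Section 7

**Proof of Theorem 6.** The models of a union are the common models of its parts, so statement 2 implies statement 1.

For the converse, suppose without loss of generality that $I$ is a $V^\theta$-model of $P_1$ but not of $P_2$. Then $Y=|I|$ is a model of $P_1$.

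*Case 1: $Y$ is not a model of $P_2$.* Let $P$ consist of the rules $p\leftarrow N_{Y(p)}$, one for each constant $p$. Then $Y$ is a model of $P_1\cup P$. For any $\theta'$, a $V^{\theta'}$-model $J$ of $P$ over $Y$ satisfies $Y(p)^\flat\preceq J(p)$, so it is total. Thus $Y$ is a $V$-equilibrium of $P_1\cup P$, but not of $P_2\cup P$.

*Case 2: $Y$ is a model of $P_2$.* Then there are $q$ and $\bar z$ with
$$I(q)\bar z=\theta^*,\qquad\Phi_{P_2}(I)(q)\bar z=\theta .$$
Take a new constant $w:o$, and extend $I$ and $Y$ by $I(w)=\theta^*$ and $Y(w)=\theta$. Let $P$ consist of
$$p\leftarrow K_{I(p)}[w]\quad\text{for each old constant }p,\qquad\qquad w\leftarrow q\,K_{z_1}[w]\cdots K_{z_n}[w].$$
The interpretation $I$ satisfies these rules with equality. It is thus a non-total model of $P_1\cup P$ over $Y$, so $Y$ is not a $V$-equilibrium of that program. Collapsing shows that $Y$ is a model of $P$, and hence of $P_2\cup P$.

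Let $J$ be a $V^{\theta'}$-model of $P_2\cup P$ over $Y$. We claim that $J(w)=\theta$. This is automatic if $\theta'\neq\theta$. If $\theta'=\theta$, then $I(w)\preceq J(w)$, so $x\preceq[\![K_x[w]]\!]_J$ for every $x$. The first group of rules then gives $I\preceq J$. Hence
$$J(q)\bar z\ge\Phi_{P_2}(J)(q)\bar z\ge\theta,$$
and the last rule gives $J(w)=\theta$.

Since $J(w)$ is unstarred, $[\![K_{I(p)}[w]]\!]_J$ is total. Its collapse is $[\![K_{I(p)}[w]]\!]_Y=Y(p)$, and it is at most $J(p)$. So it lies $\preceq$-below $J(p)$, which is therefore total. By Lemma 2, $Y$ is a $V$-equilibrium of $P_2\cup P$. ∎

## Appendix F: Proofs of Section 8

**Proof of Theorem 7.** Every $V$-equilibrium is a fixpoint, by Appendix C. Let $Y$ be any fixpoint, and let $I$ be the least $V^\theta$-model over it. Then $\Phi_P(I)$ is over $Y$, so $\Phi_P(I)\preceq I$. By monotonicity $\Phi_P(I)$ is a model, and hence it equals $I$. Thus $I$ is also the least fixpoint over $Y$, and it is total iff all fixpoints over $Y$ are total.

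For the second assertion, the rules for $q$ are the same in both programs. Every fixpoint $J$ of either program therefore satisfies $J(q)=[\![B_q]\!]_J$, so the old and new definitions of $p$ have the same value under $J$. The two programs thus have the same fixpoints in each chain. ∎

The same characterization justifies the remark after Theorem 6. Over a finite universe the separating context consists of finite terms. Replace $\mathsf u$ by a new constant $r$ with the rule $r\leftarrow{\sim}r$. Then name each abstraction and each subterm formed by a connective with a new predicate, taking its free variables as parameters. The result can be written as an ordinary program. Each fixpoint extends uniquely to the new constants, and the extension is total iff the original is. So the equilibria correspond.

**Proof of Theorem 8.** Both kinds of model are classical fixpoints of $\Phi_P$, so fix such a fixpoint $Y$.

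We use the following facts about the approximator $A_P$ of Bogaerts et al. (2024, Sections 5 and 6). The operator $\Psi=A_P(\cdot,Y)_1$ is monotonic on the classical interpretations $X\le Y$, and $\Psi(Y)=Y$. The model $Y$ is stable iff no $X<Y$ satisfies $\Psi(X)\le X$. We have $\Psi(X)(p)\bar d=T$ iff, for some rule for $p$ and some classical state giving its head variables the values $\bar d$, all body literals are true in the pair $(X,Y)$.

Suppose that $X$ and $Y$ agree on the constants inside the arguments of a literal. Then those arguments have their values under $Y$. A positive literal headed by a constant $q$ is true in $(X,Y)$ iff $X(q)$ holds of these values. Any other literal is true in $(X,Y)$ iff it is true in $Y$. By argument-stratification, this description applies to every rule of level $n$ when $X$ and $Y$ agree below level $n$.

*Suppose that $Y$ is not an equilibrium model.* Take a non-total $\mathbf 2^T$-model $I$ over $Y$, and let $n$ be the least level at which it is not total. At level $n$, put $X(p)\bar d=T$ iff $I(p)\,\bar d^{\,\flat}=T$. At other levels let $X$ agree with $Y$. Then $X<Y$ by Theorem 1.

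Outside level $n$ we have $\Psi(X)(p)\le Y(p)=X(p)$. At level $n$, suppose that a rule and a state $s$ witness $\Psi(X)(p)\bar d=T$. Evaluate the body under $I$, giving the head variables the values $\bar d^{\,\flat}$ and each other variable $Q$ the value $s(Q)^\sharp$. All arguments have total values.

Consider a positive literal headed by a constant $q$ of level $n$, with argument values $\bar z$. We have $X(q)|\bar z|=T$ and $|\bar z|^\flat\preceq\bar z$, so its value is $T$. Every other literal has a total value that collapses to $T$, and is also $T$. Hence $I(p)\,\bar d^{\,\flat}=T$. This proves $\Psi(X)\le X$, so $Y$ is not stable.

*Suppose that $Y$ is not stable.* Take $X<Y$ with $\Psi(X)\le X$, and let $n$ be the least level at which they differ. Outside level $n$, put $I(p)=Y(p)^\sharp$. At level $n$, put
$$I(p)\bar z=\begin{cases}T&\text{if }X(p)|\bar z|=T,\\ T^*&\text{if }X(p)|\bar z|=F\text{ and }Y(p)|\bar z|=T,\\ F&\text{otherwise.}\end{cases}$$
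This is a non-total interpretation over $Y$. Since $Y$ is a model, a rule can fail under $I$ only if its body is $T$ and its head $I(p)\bar z$ is $T^*$. In that case $p$ has level $n$, and the collapsed state makes every body literal true in $(X,Y)$. Then $X(p)|\bar z|\ge\Psi(X)(p)|\bar z|=T$, a contradiction. So $I$ is a model, and $Y$ is not an equilibrium model. ∎
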